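# A short Lagrangian proof of convergence for the training of infinitely deep and wide ResNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barboni, Peyré and Vialard proved that gradient flow trains a mean-field ResNet to a global minimizer, provided that a kernel matrix is well conditioned and the risk is small at initialization. Their proof rests on a differential calculus for the Conditional Optimal Transport distance and on the theory of gradient flows in metric spaces. We give a self-contained proof that needs neither. Following each neuron along its characteristic turns any gradient flow into a $C^1$ curve in a Hilbert space. There, dominated convergence gives the dissipation of the risk, and the triangle inequality gives a Polyak–Łojasiewicz inequality. The argument also yields a stronger theorem. For $N$ data points and initial conditioning $\lambda_0$, it allows an initial risk of order $(\lambda_0/N)^2$ instead of $(\lambda_0/N)^3$, and this exponent of $\lambda_0$ is optimal.

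*Keywords:* residual networks, neural ODEs, mean-field models, method of characteristics, Polyak–Łojasiewicz inequality.

## 1 Introduction

In the limit of infinite depth, a Residual Neural Network (ResNet) becomes a Neural Ordinary Differential Equation (NODE) [CRBD18]. If the width is also arbitrary, each layer is described by a probability measure on the weights, and training is described by a nonlinear continuity equation. The risk is neither convex nor coercive, so solutions have no obvious reason to converge. The main theorem of Barboni, Peyré and Vialard [BPV24, Thm. 4.2] gives conditions on the initialization under which they converge to a global minimizer. This note proves that theorem by elementary means.

**Notations.** We write $|\cdot|$ for Euclidean and operator norms, $f_\#\mu$ for a pushforward, and $\mathcal W_2$ for the Wasserstein distance. Besides basic integration and ODE theory, we use one standard fact [Vil09, Thm. 6.9]:

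> **(W)** If $\mathcal W_2(\nu_n,\nu)\to0$ for probability measures on $\mathbb R^k$ with finite second moments, then $\int f\,d\nu_n\to\int f\,d\nu$ for every continuous $f$ of at most quadratic growth.

### 1.1 Mean-field NODEs

The setting is that of [BPV24, Sec. 4.3]. A neuron has weights $\omega=(u,w,b)\in\Omega:=\mathbb R^d\times\mathbb R^d\times\mathbb R$ and acts on $x\in\mathbb R^d$ by
$$\phi(\omega,x):=u\,\sigma(w^\top x+b).$$

**Assumption 1.** The activation $\sigma:\mathbb R\to\mathbb R$ is $C^2$, and $M:=|\sigma(0)|+\|\sigma'\|_\infty$ is finite.

A direct computation gives
$$|\phi|\le M(1+|x|)(1+|\omega|^2),\qquad |D_\omega\phi|\le M(1+|x|)(1+|\omega|),\qquad |D_x\phi|\le M|\omega|^2, \tag{1}$$
and consequently
$$|\phi(\omega,x)-\phi(\omega',x')|\le M|\omega|^2|x-x'|+M(1+|x'|)(1+|\omega|+|\omega'|)\,|\omega-\omega'|. \tag{2}$$

The parameter set $\mathcal P_2^{\rm Leb}$ consists of the probability measures $\mu$ on $[0,1]\times\Omega$ whose first marginal is the Lebesgue measure and for which $\mathcal E_2(\mu):=\int|\omega|^2d\mu<\infty$. The disintegration $\mu(\cdot|s)$ describes the layer at depth $s$. Parameters are compared with the Conditional Optimal Transport distance
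$$\mathsf d(\mu,\mu'):=\Big(\int_0^1\mathcal W_2\big(\mu(\cdot|s),\mu'(\cdot|s)\big)^2ds\Big)^{1/2}.$$
The residual at depth $s$ is $F_\mu(s,x):=\int\phi(\omega,x)\,d\mu(\omega|s)$. By (1), for a.e. $s$ it is $C^1$ and Lipschitz in $x$, and the integral over $s$ of its Lipschitz constant is at most $M\mathcal E_2(\mu)$.

### 1.2 Supervised learning problem

Fix data $(x^i,y^i)_{1\le i\le N}$ with $|x^i|\le R$. By Carathéodory's theorem, the *forward equation*
$$\tfrac{d}{ds}x^i_\mu(s)=F_\mu(s,x^i_\mu(s)),\qquad x^i_\mu(0)=x^i,$$
has a unique absolutely continuous solution on $[0,1]$. By (1) and Grönwall's lemma,
$$1+|x^i_\mu(s)|\le(1+R)\,e^{M(1+\mathcal E_2(\mu))}. \tag{3}$$
The risk to be minimized is
$$L(\mu):=\frac1N\sum_{i=1}^N\ell(x^i_\mu(1),y^i).$$

**Assumption 2.** The loss $\ell$ is nonnegative, is $C^1$ in $x$, and satisfies $|\nabla_x\ell|^2\ge2\ell$.

Both assumptions are in force throughout.

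### 1.3 Related works and contributions

**The metric approach.** The proof in [BPV24] first shows that $(\mathcal P_2^{\rm Leb},\mathsf d)$ is complete, characterizes its absolutely continuous curves, and approximates them to first order by their tangent fields. This gives a chain rule and identifies gradient flows with curves of maximal slope. A Lipschitz estimate on the least eigenvalue of the kernel matrix then provides a local Polyak–Łojasiewicz (P-Ł) inequality, and a convergence theorem in metric spaces [DMP24] concludes. The same framework is used for Transformers in [BHFP26]. A related local result, for a parameter distribution that does not depend on depth, appears in [HL26].

**Lagrangian descriptions.** Representing measures by $L^2$ random variables is a classical device, often called Lions' lifting. Chizat [Chi25] uses it to study the large-depth limit of ResNets over finitely many training steps, and points out that it avoids optimal transport tools. The representation of gradient flows by characteristics also appears in [BPV24, Sec. 3.2]. There it is deduced from a general result on transport equations and is not used to prove convergence.

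**Local P-Ł analysis.** Trapping a trajectory by bounding its length goes back to Łojasiewicz [Loj63]; see [OS19, Cha22] for versions suited to neural networks. Perturbing the features or the Jacobian, rather than their Gram matrix, is familiar at finite width [OS19, Ngu21, MWSB23]. From [BPV24] we take the ideas of keeping only the gradient in the outer weights $u$ and of bounding the adjoint variables from below.

**Contributions.** Theorem 4.2 below contains the convergence theorem of [BPV24] and covers the same activations, losses, initializations and flows. Two changes shorten the proof.

First, we work in the fixed Hilbert space $L^2(\mu_0)$ (Section 2), where the flow is a $C^1$ curve (Section 3). Tangent fields, measurable selections of optimal plans, upper gradients, curves of maximal slope and the completeness of $\mathsf d$ are then not needed.

Second, we use the kernel matrix only at initialization (Section 4). A triangle inequality replaces the eigenvalue estimate and improves the cubic smallness condition to a quadratic one.

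No result of the works discussed above is used in the proofs.

## 2 Hilbert structure around the initialization

Fix $\mu_0\in\mathcal P_2^{\rm Leb}$ and let $H:=L^2(\mu_0;\Omega)$. From now on, $\|\cdot\|$ is the $L^2(\mu_0)$ norm of a scalar or vector function. An element $\theta\in H$ gives new weights $\theta(s,\omega)$ to the neuron $(s,\omega)$, and so defines the parameter
$$\mu^\theta:=\big((s,\omega)\mapsto(s,\theta(s,\omega))\big)_\#\mu_0\in\mathcal P_2^{\rm Leb}.$$
The initialization corresponds to $\theta_0(s,\omega):=\omega$. We abbreviate $x^i_\theta:=x^i_{\mu^\theta}$. Since $(\theta(s,\cdot),\theta'(s,\cdot))_\#\mu_0(\cdot|s)$ couples the layers of $\mu^\theta$ and $\mu^{\theta'}$ at depth $s$, we have
$$\mathcal E_2(\mu^\theta)=\|\theta\|^2,\qquad \mathsf d(\mu^\theta,\mu^{\theta'})\le\|\theta-\theta'\|. \tag{4}$$

**Lemma 2.1.** *If $\|\theta\|,\|\theta'\|\le r$, then $\sup_{i,s}|x^i_\theta(s)-x^i_{\theta'}(s)|\le C\|\theta-\theta'\|$, where $C=C(M,R,r)$.*

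*Proof.* Write $x=x^i_\theta$ and $x'=x^i_{\theta'}$. Then
$$x(s)-x'(s)=\int_{[0,s]\times\Omega}\big(\phi(\theta,x)-\phi(\theta',x')\big)\,d\mu_0 .$$
Bound the integrand by (2), and apply the Cauchy–Schwarz inequality to the second term. Grönwall's lemma gives
$$\sup_s|x-x'|\le e^{Mr^2}M\big(1+\sup_s|x'|\big)(1+2r)\,\|\theta-\theta'\|,$$
and (3) concludes. ∎

## 3 Gradient flow dynamics

### 3.1 Adjoint variables and the gradient flow equation

Set $A^i_\mu(s):=D_xF_\mu(s,x^i_\mu(s))$. The *adjoint variable* $p^i_\mu$ solves the linear backward equation
$$\tfrac{d}{ds}p^i_\mu=-(A^i_\mu)^\top p^i_\mu,\qquad p^i_\mu(1)=\nabla_x\ell(x^i_\mu(1),y^i).$$
Since $\int_0^1|A^i_\mu|\,ds\le M\mathcal E_2(\mu)$, Grönwall's lemma applied in both directions gives
$$e^{-M\mathcal E_2(\mu)}|p^i_\mu(1)|\le|p^i_\mu(s)|\le e^{M\mathcal E_2(\mu)}|p^i_\mu(1)|. \tag{5}$$
Training is driven by the vector field
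$$\nabla L[\mu](s,\omega):=\frac1N\sum_{i=1}^ND_\omega\phi(\omega,x^i_\mu(s))^\top p^i_\mu(s). \tag{6}$$

**Definition 3.1.** A *gradient flow* is a $\mathsf d$-continuous curve $(\mu_t)_{t\ge0}$ in $\mathcal P_2^{\rm Leb}$ such that, with $v_t:=-\nabla L[\mu_t]$,
$$\int_0^\infty\!\!\int\big(\partial_t\psi+\langle\nabla_\omega\psi,v_t\rangle\big)\,d\mu_t\,dt=0\qquad\text{for all }\psi\in C^1_c\big((0,\infty)\times[0,1]\times\Omega\big). \tag{7}$$

The definition in [BPV24] also asks for local absolute continuity, so all of their gradient flows are covered.

**Lemma 3.2.** *If $\mathsf d(\mu_n,\mu)\to0$, then $x^i_{\mu_n}\to x^i_\mu$ and $p^i_{\mu_n}\to p^i_\mu$ uniformly on $[0,1]$.*

*Proof.* We omit the indices $i$ and $\mu$, and write $n$ for $\mu_n$. It suffices to prove the claim along a subsequence of any given subsequence. We may therefore assume that $\mathcal W_2(\mu_n(\cdot|s),\mu(\cdot|s))$ tends to $0$ for a.e. $s$ and is bounded by a fixed function in $L^2(0,1)$. The second moments of $\mu_n(\cdot|s)$ are then bounded by a fixed function in $L^1(0,1)$.

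By (W), (1) and dominated convergence, $F_n(\cdot,x(\cdot))\to F(\cdot,x(\cdot))$ in $L^1(0,1)$. Grönwall's lemma gives
$$\sup_s|x_n-x|\le e^{M\mathcal E_2(\mu_n)}\int_0^1|F_n(s,x(s))-F(s,x(s))|\,ds\to0 .$$
The same argument, with (W) applied to $D_x\phi$ and the measures $\mu_n(\cdot|s)\otimes\delta_{x_n(s)}$, shows that $A_n\to A$ in $L^1(0,1)$. Hence
$$\sup_s|p_n-p|\le e^{M\mathcal E_2(\mu_n)}\Big(|p_n(1)-p(1)|+\sup_s|p|\int_0^1|A_n-A|\,ds\Big)\to0 .\qquad∎$$

### 3.2 Gradient flows as curves in $H$

Let $(\mu_t)$ be any gradient flow starting from $\mu_0$. By Lemma 3.2 and because $\sigma$ is $C^2$, both $v$ and $D_\omega v$ are continuous in $(t,s,\omega)$. By (1), for each $T$ there is a constant $C_T$ such that $|v_t(s,\omega)|\le C_T(1+|\omega|)$ for $t\le T$.

The ODE $\dot\omega=v_t(s,\omega)$, in which $s$ is a parameter, therefore has a global flow $X_{r\to t}(s,\omega)$ from time $r$ to time $t$. This flow is $C^1$ in $(r,t,\omega)$. By continuous dependence for the ODE and its linearization, the flow and these derivatives are jointly continuous in $(r,t,s,\omega)$.

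Set $\theta_t:=X_{0\to t}$. After enlarging $C_T$, Grönwall's lemma gives
$$\dot\theta_t=v_t(s,\theta_t),\qquad |\theta_t(s,\omega)|+|\dot\theta_t(s,\omega)|\le C_T(1+|\omega|)\quad\text{for }t\le T. \tag{8}$$
By dominated convergence, $t\mapsto\theta_t$ is a $C^1$ curve in $H$. The usual duality argument shows that it represents the gradient flow.

**Proposition 3.3.** *For every $T\ge0$, $\mu_T=\mu^{\theta_T}$.*

*Proof.* Let $T>0$ and $f\in C^1_c((0,1)\times\Omega)$. For $t\in[0,T]$, set
$$\psi(t,s,\omega):=f(s,X_{t\to T}(s,\omega)).$$
This function has compact support in $[0,T]\times(0,1)\times\Omega$, and $\psi$, $\partial_t\psi$, $\nabla_\omega\psi$ are continuous. It is constant along the flow, so $\partial_t\psi+\langle\nabla_\omega\psi,v_t\rangle=0$.

Equation (7) contains no derivative in $s$. By mollification in $s$, it therefore holds for $\chi(t)\psi$ whenever $\chi\in C^1_c(0,T)$. It reads $\int_0^T\chi'(t)m(t)\,dt=0$, where $m(t):=\int\psi(t,\cdot)\,d\mu_t$.

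The function $m$ is continuous on $[0,T]$, because $(\mu_t)$ is $\mathsf d$-continuous and $\psi$ is Lipschitz in $(t,\omega)$ uniformly in $s$. Thus $m(T)=m(0)$, that is, $\int f\,d\mu_T=\int f\,d\mu^{\theta_T}$. Neither measure charges $\{0,1\}\times\Omega$, so they coincide. ∎

**Proposition 3.4.** *For every $t\ge0$, $\ \frac{d}{dt}L(\mu_t)=-\|\dot\theta_t\|^2$.*

*Proof.* Fix $t$ and $i$, and write $x=x^i_{\mu_t}$, $p=p^i_{\mu_t}$ and $z_h=x^i_{\mu_{t+h}}-x$. By Proposition 3.3 and Lemma 2.1, $\sup_s|z_h|=O(|h|)$. Integrate $\frac{d}{ds}\langle p,z_h\rangle$ over $[0,1]$, using the forward and backward equations and $z_h(0)=0$:
$$\langle p(1),z_h(1)\rangle=\int\big\langle p,\ \phi(\theta_{t+h},x+z_h)-\phi(\theta_t,x)-D_x\phi(\theta_t,x)z_h\big\rangle\,d\mu_0 .$$
The left side equals $\ell(x(1)+z_h(1),y^i)-\ell(x(1),y^i)+o(h)$.

Divide by $h$ and let $h\to0$. Since $\phi$ is differentiable, the integrand converges pointwise to $\langle p,D_\omega\phi(\theta_t,x)\dot\theta_t\rangle$. By (1), (2) and (8), it is bounded by a constant times $(1+|\omega|)^2$, which is $\mu_0$-integrable. Applying dominated convergence and averaging over $i$, we obtain
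$$\frac{d}{dt}L(\mu_t)=\int\big\langle\nabla L[\mu_t](s,\theta_t),\dot\theta_t\big\rangle\,d\mu_0=-\|\dot\theta_t\|^2 .\qquad∎$$

## 4 Convergence analysis

### 4.1 A local Polyak–Łojasiewicz inequality

For $\theta=(u_\theta,w_\theta,b_\theta)\in H$, define the *features*
$$f^i_\theta(s,\omega):=\sigma\big(w_\theta(s,\omega)^\top x^i_\theta(s)+b_\theta(s,\omega)\big).$$
The kernel matrix at initialization, denoted $\mathbb K^1$ in [BPV24], and its conditioning are
$$K(s)_{ij}:=\int f^i_{\theta_0}f^j_{\theta_0}\,d\mu_0(\omega|s),\qquad \lambda_0:=\int_0^1\lambda_{\min}(K(s))\,ds .$$
Fix $\mathcal E\ge\mathcal E_2(\mu_0)$. The positive constants $B,C_0,C_1,c$ below depend only on $M$, $R$ and $\mathcal E$. Set $\kappa:=\sqrt{\lambda_0/N}$. Since $\lambda_{\min}(K)\le K_{11}$, the bound (3) gives
$$\kappa\le\sqrt{\lambda_0}\le\|f^1_{\theta_0}\|\le C_0. \tag{9}$$

**Lemma 4.1.** *There is $c=c(M,R,\mathcal E)>0$ such that*
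$$\|\theta-\theta_0\|\le c\kappa\quad\Longrightarrow\quad\|\nabla L[\mu^\theta]\|_{L^2(\mu^\theta)}\ge c\kappa\sqrt{L(\mu^\theta)} .$$

*Proof.* Suppose first that $\|\theta-\theta_0\|\le1$, so that $\|\theta\|\le\sqrt{\mathcal E}+1$. Pointwise,
$$|f^i_\theta-f^i_{\theta_0}|\le M(1+|x^i_\theta|)\,|\theta-\theta_0|+M|\omega|\,|x^i_\theta-x^i_{\theta_0}| .$$
Hence (3) and Lemma 2.1 give $\|f^i_\theta-f^i_{\theta_0}\|\le C_1\|\theta-\theta_0\|$.

Write $p^i=p^i_{\mu^\theta}$ and $\rho:=\big(\frac1N\sum_i|p^i(1)|^2\big)^{1/2}$. Assumption 2 gives $\rho^2\ge2L(\mu^\theta)$. By (5), we have $B^{-1}|p^i(1)|\le|p^i(s)|\le B|p^i(1)|$ with $B:=e^{M(\sqrt{\mathcal E}+1)^2}$. Consider
$$G:=\frac1N\sum_if^i_\theta\,p^i,\qquad G_0:=\frac1N\sum_if^i_{\theta_0}\,p^i .$$
By (6), $G$ is the $u$-component of $\nabla L[\mu^\theta](s,\theta(s,\omega))$. The function $G_0$ has the same adjoint variables but the initial features. We have
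$$\|G_0\|^2=\frac1{N^2}\int_0^1\sum_{i,j}K(s)_{ij}\langle p^i(s),p^j(s)\rangle\,ds\ \ge\ \frac1{N^2}\int_0^1\lambda_{\min}(K(s))\sum_i|p^i(s)|^2ds\ \ge\ \frac{\kappa^2\rho^2}{B^2}$$
and
$$\|G-G_0\|\le\frac1N\sum_i\|f^i_\theta-f^i_{\theta_0}\|\,B|p^i(1)|\le C_1B\rho\,\|\theta-\theta_0\| .$$
By the triangle inequality,
$$\|\nabla L[\mu^\theta]\|_{L^2(\mu^\theta)}\ge\|G\|\ge\Big(\frac\kappa B-C_1B\,\|\theta-\theta_0\|\Big)\rho .$$
Take $c:=\min\{1/C_0,\ 1/(2C_1B^2),\ 1/(2B)\}$. If $\|\theta-\theta_0\|\le c\kappa$, then $\|\theta-\theta_0\|\le1$ by (9), and the right side is at least $\kappa\rho/(2B)\ge c\kappa\sqrt{L(\mu^\theta)}$. ∎

### 4.2 Convergence to a global minimizer

**Theorem 4.2.** *Under Assumptions 1 and 2, let $\mu_0\in\mathcal P_2^{\rm Leb}$ satisfy $\mathcal E_2(\mu_0)\le\mathcal E$, and let $c=c(M,R,\mathcal E)$ be the constant of Lemma 4.1. Suppose that*
$$\lambda_0>0\qquad\text{and}\qquad L(\mu_0)<\frac{c^4}{4}\Big(\frac{\lambda_0}{N}\Big)^2. \tag{10}$$
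*Then every gradient flow $(\mu_t)_{t\ge0}$ starting from $\mu_0$ converges to some $\mu_\infty\in\mathcal P_2^{\rm Leb}$ with $L(\mu_\infty)=0$. Moreover, for all $t\ge0$,*
$$L(\mu_t)\le L(\mu_0)\exp\Big(-\frac{c^2\lambda_0}{N}t\Big),\qquad \mathsf d(\mu_t,\mu_\infty)\le\frac2c\sqrt{\frac{N\,L(\mu_t)}{\lambda_0}} .$$

*Proof.* Put $a:=c\kappa$ and $L_t:=L(\mu_t)$, so that (10) reads $2\sqrt{L_0}/a<a$. Let $T\in(0,\infty]$ be the first time at which $\|\theta_t-\theta_0\|=a$. For $t<T$, Proposition 3.3 and Lemma 4.1 give
$$\|\dot\theta_t\|=\|\nabla L[\mu_t]\|_{L^2(\mu_t)}\ge a\sqrt{L_t}.$$
By Proposition 3.4, it follows that $\frac{d}{dt}L_t\le-a^2L_t$ and, as long as $L_t>0$,
$$-\frac{d}{dt}\sqrt{L_t}=\frac{\|\dot\theta_t\|^2}{2\sqrt{L_t}}\ge\frac a2\|\dot\theta_t\| .$$
If $L_t$ reaches $0$, the same proposition shows that $L_t$ and $\dot\theta_t$ vanish from then on. In either case,
$$L_t\le e^{-a^2t}L_0\qquad\text{and}\qquad\int_t^T\|\dot\theta_r\|\,dr\le\frac2a\sqrt{L_t}\qquad\text{for }0\le t<T. \tag{11}$$
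If $T$ were finite, (11) would give $a=\|\theta_T-\theta_0\|\le2\sqrt{L_0}/a<a$. Hence $T=\infty$.

The curve $(\theta_t)$ thus has finite length and converges in $H$ to some $\theta_\infty$. Set $\mu_\infty:=\mu^{\theta_\infty}$. The two estimates follow from (11) and (4), and Lemma 2.1 gives $L(\mu_\infty)=\lim L_t=0$. ∎

**Corollary 4.3** (the statement of [BPV24, Thm. 4.2]). *There is $C=C(M,R,\mathcal E_2(\mu_0))>0$ with the following property. If $\lambda_0>0$ and $L(\mu_0)<CN^{-3}\lambda_0^3$, then every gradient flow starting from $\mu_0$ converges in $(\mathcal P_2^{\rm Leb},\mathsf d)$ and satisfies $L(\mu_t)\le L(\mu_0)e^{-C\lambda_0t/N}$.*

*Proof.* By (9), $\lambda_0/N\le C_0^2$. Theorem 4.2 therefore applies if we take $C:=\min\{c^2,\ c^4/(4C_0^2)\}$. ∎

### 4.3 Optimality of the exponent

The following example is not needed for the proof above.

**Proposition 4.4.** *Let $q<2$. No condition of the form $L(\mu_0)<C\lambda_0^q$, with $C=C(M,R,\mathcal E,N)>0$, guarantees convergence to a global minimizer.*

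*Proof.* Take $d=1$, $\sigma(z)=z$ and $\ell(x,y)=\frac12(x-y)^2$. For $0<\varepsilon\le\frac12$, take the two data points $x^\pm=\pm1$ with $y^\pm=\pm(1+\varepsilon^2)$. The minimal risk is $0$, attained with $uw=\log(1+\varepsilon^2)$ and $b=0$. For $0\le\alpha\le\varepsilon$, let
$$\nu_\alpha:={\rm Leb}\otimes\tfrac12\big(\delta_{(-\alpha,\alpha,1)}+\delta_{(-\alpha,\alpha,-1)}\big).$$
Then $F_{\nu_\alpha}(s,x)=-\alpha^2x$, so
$$x^\pm(s)=\pm e^{-\alpha^2s},\qquad p^\pm(s)=\mp(1+\varepsilon^2-e^{-\alpha^2})\,e^{-\alpha^2(1-s)} .$$
Formula (6) gives $-\nabla L[\nu_\alpha](s,u,w,b)=g(\alpha)\,(w,u,0)$, where $g(\alpha):=e^{-\alpha^2}(1+\varepsilon^2-e^{-\alpha^2})>0$. Hence $\mu_t:=\nu_{\alpha(t)}$ is a gradient flow when $\dot\alpha=-\alpha g(\alpha)$ and $\alpha(0)=\varepsilon$. For all $t$,
$$L(\mu_t)=\tfrac12\big(1+\varepsilon^2-e^{-\alpha(t)^2}\big)^2\in\big[\tfrac12\varepsilon^4,\ 2\varepsilon^4\big],$$
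so the risk does not tend to $0$.

The eigenvalues of $K(s)$ are $2$ and $2\varepsilon^2e^{-2\varepsilon^2s}$. Thus $\lambda_0=1-e^{-2\varepsilon^2}\in[\varepsilon^2,2\varepsilon^2]$, and $L(\mu_0)\le2\lambda_0^2$. The values $M=R=1$ and $\mathcal E=N=2$ do not depend on $\varepsilon$, so $L(\mu_0)<C\lambda_0^q$ holds for small $\varepsilon$. ∎

## 5 Conclusion

Along characteristics, the local convergence of mean-field ResNets reduces to a dissipation identity and a P-Ł inequality in one Hilbert space. Comparing the features directly with their initial values gives the optimal power of $\lambda_0$ in the condition on the initial risk.

The scope of the argument is limited in the following ways.

- Like the original theorem, it applies to every gradient flow starting from $\mu_0$. Well-posedness and the equivalence with curves of maximal slope are separate results of [BPV24], which we neither use nor reprove.
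- Proposition 4.4 concerns the exponent of $\lambda_0$ only. We make no claim about the best dependence on $N$ or $\mathcal E$.
- The flow stays near its initialization, so the proof says nothing about regimes in which the features change substantially.
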